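# Two Sum Rules Give the Learning Curve of the Noisy Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression on noisy, randomly mixed Gaussian features is a solvable model of how finite width limits the generalization of neural networks. Atanasov, Bordelon, Sainathan and Pehlevan computed its learning curve with the replica method. We give a short rigorous proof of their formula. Two exact trace identities determine the two scalars on which the curve depends. The remaining ingredients are a rank-one update and moments of Gaussian quadratic forms. The proof needs no random matrix limit theorem, comparison inequality, or differentiation of an approximation. It gives relative error $O(P^{-1/2})$ at sample size $P$, for every target and in every dimension. We also prove the four-equation formula for a Gaussian mixing matrix, with a general noise covariance, and show that the test error is self-averaging.

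## 1 Introduction

Kernel methods are among the few models of learning for which test error can be predicted accurately from the structure of the task. Atanasov et al. (2022) used them to ask when a network of finite width stops following the learning curve of its infinite-width limit. They modeled the network's final tangent features as a random linear map $A$ of fixed features, plus independent noise.

That paper is largely experimental and has no numbered theorems. Its main mathematical result is the learning curve of this model, stated in its Section 4.1 and derived with replicas in its Appendix D.4. Its Appendix D.5 extends the result to an average over Gaussian $A$. These are the statements proved here.

The curve involves an effective sample size and a prefactor $1/(1-\gamma)$. The prefactor is the harder of the two, because test error is quadratic in a random inverse matrix. We find that it solves one linear equation, which comes from an identity valid on every dataset. Our results are as follows.

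- We prove the learning curve for arbitrary $A$, covariances, target and ridge $\lambda>0$. The error bound is multiplicative and depends on the features only through their total variance (Theorem 1).
- We prove the Gaussian-$A$ formula and its self-averaging (Theorem 2).
- We deduce that feature noise of variance $1/N$ produces a plateau beginning at $P\asymp\sqrt N$ (Section 4.2).

The entire proof of the learning curve is in Appendices A.1–A.4.

### 1.1 Related Works

The formula for fixed $A$ is not new. Versions were derived by Sollich (2001) and Bordelon et al. (2020). Loureiro et al. (2021) proved it for the Gaussian covariate model using Gordon's comparison inequality. Hastie et al. (2022) use an anisotropic local law. The standard short presentation (Tibshirani, 2023) imports a deterministic equivalent for the sample covariance resolvent, together with a rule for differentiating such equivalents. Quantitative theories are due to Cheng & Montanari (2022), Misiakiewicz & Saeed (2024), and Stark & Dörnemann (2026). These works cover other losses or non-Gaussian data, which we do not consider.

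Two works are closest to our argument. Jacot et al. (2020) rigorously estimate the mean and variance of each mode of the predictor, using a complex Stieltjes transform. In our notation their risk bound contains a polynomial in $(\rho-1)\sqrt P$, so it does not vanish in the scaling studied here. Simon et al. (2021) give an elementary but explicitly nonrigorous derivation. They remove one mode, fix the effective ridge by a conservation law, and then differentiate the resulting approximation in the eigenvalues. Other concise physics derivations use the cavity method (Clark & Sompolinsky, 2024) or free probability (Atanasov et al., 2024).

We take the reduction to modes, the removal of one mode, and our first sum rule from Jacot et al. and Simon et al. Mode removal also appears in Bartlett et al. (2020). Our second sum rule is the classical equality of Bayes error and posterior variance for Gaussian processes (see Sollich, 1999). Our contribution is to use it in place of differentiation, and to give the short estimates that make the argument a proof. No second-order resolvent equivalent is needed, nor any concentration bound for the variance term.

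For random $A$ without feature noise, rigorous learning curves were given by Bach (2024) and Defilippis et al. (2024). The resolvent comparison in Appendix B.1 is a real-variable form of the argument of Silverstein & Bai (1995).

## 2 Problem Setup and Notation

Let $\psi_M\sim\mathcal N(0,\Sigma_M)$ in $\mathbb R^M$ and $\epsilon\sim\mathcal N(0,\Sigma_\epsilon)$ in $\mathbb R^{N_{\mathcal H}}$ be independent. Either covariance may be singular. For $A\in\mathbb R^{N_{\mathcal H}\times M}$, the target, student features and predictor are

$$
y=\frac{w^*\cdot\psi_M}{\sqrt M},\qquad \psi=A\psi_M+\epsilon,\qquad f=\frac{w\cdot\psi}{\sqrt M}.
$$

Given a dataset $\mathcal D$ of $P$ independent samples, $w$ minimizes $\sum_\mu(f_\mu-y_\mu)^2+\lambda|w|^2$ with $\lambda>0$. The test error $E_g$ is the mean of $(f-y)^2$ on a fresh sample. Write

$$
\alpha=\frac PM,\quad \eta=\frac{N_{\mathcal H}}M,\quad \operatorname{tr}=\frac1M\operatorname{Tr},\quad \Sigma=A\Sigma_MA^\top+\Sigma_\epsilon,
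$$

$$
\rho=1+\frac{\operatorname{tr}\Sigma}{\lambda},\qquad E_0=\frac1M w^{*\top}\Sigma_Mw^*.
$$

We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random scalar. The letter $C$ denotes an absolute constant that may change between lines.

## 3 Learning Curves

### 3.1 The replica prediction holds at finite size

Define $\hat q>0$, $q$, $G$ and $\gamma$ by

$$
G=(I+\hat q\Sigma)^{-1},\qquad \hat q=\frac{\alpha}{\lambda+q},\qquad q=\operatorname{tr}G\Sigma,\qquad \gamma=\frac{\alpha}{(\lambda+q)^2}\operatorname{tr}G^2\Sigma^2. \tag{1}
$$

There is exactly one solution, since $x\mapsto\lambda x+\operatorname{tr}x\Sigma(I+x\Sigma)^{-1}$ increases strictly from $0$ to $\infty$. The predicted error is

$$
E_*=\frac1{1-\gamma}\,\frac1M\,w^{*\top}\Big[\Sigma_M-\hat q\,\Sigma_MA^\top(G+G^2)A\Sigma_M\Big]w^*. \tag{2}
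$$

This is the formula of Atanasov et al. (2022), with their $\Sigma_s$ read as $\Sigma_M$ and traces normalized as in their appendix.

**Theorem 1.**

**(a)** *For every fixed $A$, if $P\ge\max(32,\rho^4)$, then*

$$
\big|\mathbb E_{\mathcal D}E_g-E_*\big|\le\frac{C\rho^3}{\sqrt P}\,E_*.
$$

**(b)** *Let $A$ have any distribution, independent of the draws of $(\psi_M,\epsilon)$. Along any sequence of models with $P\to\infty$, $E_0$ bounded and $\rho$ uniformly integrable,*

$$
\mathbb E_A\mathbb E_{\mathcal D}E_g-\mathbb E_AE_*\to0.
$$

**(c)** *For every fixed $A$, with $\kappa=\|\Sigma\|/(\lambda M)$,*

$$
\operatorname{Var}_{\mathcal D}E_g\le C\kappa(1+\kappa^2P^2)E_0^2.
$$

In the proportional limit, with $\alpha,\eta,\lambda$ fixed and $\|\Sigma\|,E_0$ bounded, parts (a) and (c) give $\|E_g-E_*\|_2=O(M^{-1/2})$. Appendix C treats the interpolation limit $\lambda\to0$.

### 3.2 Gaussian feature maps give a self-averaging error

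Now let $A$ have independent $\mathcal N(0,\sigma^2/N_{\mathcal H})$ entries. Fix $\sigma,\lambda>0$, and let $M\to\infty$ with $\alpha,\eta$ tending to positive finite limits. Assume that $\|\Sigma_M\|$ and $\|\Sigma_\epsilon\|$ are bounded, and that

$$
\operatorname{tr}\chi(\Sigma_M),\qquad \operatorname{tr}\chi(\Sigma_\epsilon),\qquad M^{-1}w^{*\top}\Sigma_M\chi(\Sigma_M)w^*
$$

converge for every continuous $\chi$. If $E_0$ is bounded, this convergence always holds along a subsequence. In (3) and (4), all these quantities stand for their limits. The saddle point equations with source $J$ are

$$
\begin{aligned}
\hat q&=\frac\alpha{\lambda+q}+J,\\
q&=v\operatorname{tr}\Sigma_M(I+\hat qv\Sigma_M)^{-1}+\operatorname{tr}\Sigma_\epsilon\big((1+\sigma^2\hat v)I+\hat q\Sigma_\epsilon\big)^{-1},\\
\eta\hat v&=\hat q\operatorname{tr}\Sigma_M(I+\hat qv\Sigma_M)^{-1},\\
\eta v&=\sigma^2\operatorname{tr}\big((1+\sigma^2\hat v)I+\hat q\Sigma_\epsilon\big)^{-1}.
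\end{aligned}\tag{3}
$$

**Theorem 2.** *At $J=0$, system (3) has a unique solution with $\hat q,v>0$, and this solution continues smoothly to small $J$. Put*

$$
E_\infty=\partial_J\Big|_{J=0}\ \frac1M\,w^{*\top}\hat q\Sigma_M(I+\hat qv\Sigma_M)^{-1}w^*. \tag{4}
$$

*Then $\mathbb E_A\mathbb E_{\mathcal D}E_g\to E_\infty$, and $E_g\to E_\infty$ in probability over $A$ and $\mathcal D$.*

Theorems 1 and 2 are proved in Appendices A and B.

## 4 Explaining the Prefactor and the Error Plateau

### 4.1 Two sum rules fix two unknowns

Represent $(\psi_M,\epsilon)$ by a standard Gaussian vector $b\in\mathbb R^{M+N_{\mathcal H}}$. Then $y=t\cdot b$ and $f=Fw\cdot b$, where

$$
t=\frac1{\sqrt M}\begin{bmatrix}\Sigma_M^{1/2}w^*\\0\end{bmatrix},\qquad F=\frac1{\sqrt M}\begin{bmatrix}\Sigma_M^{1/2}A^\top\\ \Sigma_\epsilon^{1/2}\end{bmatrix}.
$$

Thus $E_g=|t-Fw|^2$ and $E_0=|t|^2$. Rotate $b$ so that $K=FF^\top/\lambda$ is diagonal, with entries $k_i\ge0$. We call these coordinates *modes*. Note that $\rho=1+\sum_ik_i$. The part of the target that the student cannot express lies in modes with $k_i=0$, and needs no separate treatment.

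Set

$$
s=\lambda M\hat q,\qquad \bar c_i=\frac1{1+k_is},\qquad m=\sum_ik_i\bar c_i,\qquad m_2=\sum_ik_i\bar c_i^{\,2}.
$$

Appendix A.1 checks that (1) and (2) become

$$
s+\sum_i(1-\bar c_i)=P,\qquad \frac1{1-\gamma}=\frac{1+m}{1+m_2},\qquad E_*=\frac1{1-\gamma}\sum_it_i^2\bar c_i^{\,2}. \tag{5}
$$

Removing mode $i$ from the kernel shows that the expected error on that mode is close to $\beta/(1+k_i\tau)^2$, for two scalars $\tau,\beta$ shared by all modes. The first sum rule counts degrees of freedom and forces $\tau\approx s$. The second computes the Bayes error in two ways and gives $\beta-1+\beta m_2\approx m$. Solving for $\beta$ produces the prefactor.

### 4.2 Feature noise takes over at $P\asymp\sqrt N$

Take $A=I$ and $\Sigma_\epsilon=\sigma_\epsilon^2\Sigma_M$ with $\sigma_\epsilon\le1$. Let the target be one eigenmode of $\Sigma_M/M$, with eigenvalue $\mu>0$ and $E_0=1$. A fraction $1/(1+\sigma_\epsilon^2)$ of $|t|^2$ lies in the eigenspace of $K$ with eigenvalue $(1+\sigma_\epsilon^2)\mu/\lambda$. The rest lies in its null space. By (5),

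$$
E_*=\frac{\sigma_\epsilon^2+\big(1+(1+\sigma_\epsilon^2)\mu s/\lambda\big)^{-2}}{(1-\gamma)(1+\sigma_\epsilon^2)}.
$$

Equation (5) also gives $P/\rho\le s\le P$ and $1\le(1-\gamma)^{-1}\le\rho$. Hold $\mu$, $\lambda$ and $\operatorname{tr}\Sigma_M$ fixed. Because Theorem 1(a) is multiplicative,

$$
\mathbb E_{\mathcal D}E_g\asymp\sigma_\epsilon^2+P^{-2}
$$

for all large $P$, uniformly in $\sigma_\epsilon$. If width $N$ is modeled by $\sigma_\epsilon^2\asymp1/N$, the two terms balance at $P\asymp\sqrt N$.

## 5 Conclusion

The learning curve of the noisy feature model follows from a rank-one update and two exact sum rules. The resulting bound covers both the proportional limit and the fixed-spectrum regime in which the $\sqrt N$ crossover occurs. The same update also handles the average over Gaussian feature maps. These are theorems about the feature model. Its agreement with trained networks remains an experimental finding of Atanasov et al. (2022).

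## Appendix A. Proof of the Learning Curve

Part (a) uses two elementary facts about $z\sim\mathcal N(0,I_P)$. For any fixed square matrix $U$,

$$
\|z^\top Uz-\operatorname{Tr}U\|_8\le C\|U\|_F,\qquad\quad \big\||z|^{-2}\big\|_8\le\frac2P\quad\text{if }P\ge32. \tag{6}
$$

For the first, symmetrize and diagonalize $U$, and expand the eighth power of the resulting sum of independent centered variables. The second follows from $\mathbb E|z|^{-16}=\prod_{j=1}^8(P-2j)^{-1}$.

### A.1 Reduction to single modes

We first check (5). Since $F^\top F=\Sigma/M$, the nonzero $k_i$ are the nonzero eigenvalues of $\Sigma/(\lambda M)$. Hence $m=q/\lambda$, and (1) gives

$$
s(1+m)=P,\qquad (1+m)\gamma=s\sum_ik_i^2\bar c_i^{\,2}=m-m_2.
$$

These are the first two formulas in (5). Next, $(I+sK)^{-1}=I-M\hat qFGF^\top$, whose square is $I-M\hat qF(G+G^2)F^\top$. Together with $F^\top t=A\Sigma_Mw^*/M$, this gives the third.

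Let $Z$ have the $P$ training vectors $b$ as its rows. Its columns $z_i\sim\mathcal N(0,I_P)$ are independent. Define

$$
W=\Big(I+\sum_ik_iz_iz_i^\top\Big)^{-1},\qquad \Phi=KZ^\top W,\qquad T=I-\Phi Z.
$$

The ridge solution satisfies $Fw=\Phi Zt$, so $E_g=|Tt|^2$. Replacing $z_i$ by $-z_i$ preserves the law of $Z$ and conjugates $T$ by the sign flip of coordinate $i$. Therefore $\mathbb E\,T^\top T$ is diagonal, and

$$
\mathbb E_{\mathcal D}E_g=\sum_it_i^2\,\mathbb E|Te_i|^2. \tag{7}
$$

### A.2 Exact identities

Let $W_i,\Phi_i$ be $W,\Phi$ with $k_i$ set to zero. They do not depend on $z_i$, and row $i$ of $\Phi_i$ vanishes. Put

$$
\tau=\operatorname{Tr}W,\qquad s_i=z_i^\top W_iz_i,\qquad c_i=\frac1{1+k_is_i},\qquad a_i=e_i-\Phi_iz_i.
$$

The Sherman–Morrison formula gives

$$
W=W_i-k_ic_i(W_iz_i)(W_iz_i)^\top,\qquad Wz_i=c_iW_iz_i. \tag{8}
$$

Substituting into the definitions of $\Phi$ and $T$,

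$$
\Phi=\Phi_i+k_ic_i\,a_i(W_iz_i)^\top,\qquad Te_i=c_ia_i,\qquad |a_i|^2=1+|\Phi_iz_i|^2. \tag{9}
$$

In particular $T_{ii}=c_i$. We will repeatedly use $k_ic_i\le1/s_i$, and $|W_iz_i|^2\le s_i$, which holds because $0\prec W_i\preceq I$.

The trace of $W(I+\sum_ik_iz_iz_i^\top)=I$ is the **first sum rule**:

$$
\tau+\sum_i(1-c_i)=P. \tag{S1}
$$

Expanding $TKT^\top$ and using $\Phi(I+ZKZ^\top)=KZ^\top$ gives

$$
\Phi\Phi^\top+TKT^\top=TK. \tag{10}
$$

Its trace is the **second sum rule**:

$$
\|\Phi\|_F^2+\sum_ik_i|Te_i|^2=\sum_ik_ic_i. \tag{S2}
$$

It follows that $\|\Phi\|_F^2\le\rho-1$. Applying this with $k_i$ set to zero gives $\|\Phi_i\|_F^2\le\rho-1$.

### A.3 The first sum rule determines $c_i$

By (8), $0\le\operatorname{Tr}W_i-\tau=k_ic_i|W_iz_i|^2\le1$. Also $\|W_i\|_F\le\sqrt P$. Applying (6) conditionally on $W_i$ gives

$$
\|s_i-\tau\|_8\le C\sqrt P. \tag{11}
$$

Subtract the first equation of (5) from (S1). Since $\bar c_i-c_i=\omega_i(s_i-s)$ with $\omega_i=k_ic_i\bar c_i\in[0,k_i]$, we obtain

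$$
\Big(1+\sum_i\omega_i\Big)(\tau-s)=\sum_i\omega_i(\tau-s_i).
$$

Thus $|\tau-s|\le\sum_ik_i|\tau-s_i|$. By (11) and the triangle inequality, $\|s_i-s\|_8\le C\rho\sqrt P$.

To make this a relative error, we bound $1/s_i$. By Cauchy–Schwarz,

$$
\frac1{s_i}\le\frac{z_i^\top W_i^{-1}z_i}{|z_i|^4}=\frac{1+\sum_{j\ne i}k_j\xi_j^2}{|z_i|^2},\qquad \xi_j=\frac{z_j\cdot z_i}{|z_i|}.
$$

The $\xi_j$ are standard normal and independent of $z_i$, so (6) gives $\|1/s_i\|_8\le C\rho/P$. Finally,

$$
|c_i/\bar c_i-1|=k_ic_i|s-s_i|\le|s-s_i|/s_i.
$$

Hölder's inequality yields

$$
\|c_i/\bar c_i-1\|_4\le C\delta,\qquad \delta:=\rho^2/\sqrt P\le1. \tag{12}
$$

### A.4 The second sum rule determines the prefactor

Let $\beta=1+\mathbb E\|\Phi\|_F^2$. All implied constants in this subsection are absolute.

Averaging first over $z_i$ gives $\mathbb E|a_i|^2=1+\mathbb E\|\Phi_i\|_F^2\le\rho$ and $\big\||a_i|^2\big\|_2\le\sqrt3\,\rho$. By (12), $\|c_i^2/\bar c_i^{\,2}-1\|_2\le C\delta$. So (9) and Cauchy–Schwarz give

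$$
\mathbb E|Te_i|^2=\bar c_i^{\,2}\big(1+\mathbb E\|\Phi_i\|_F^2+O(\rho\delta)\big).
$$

By (9) again, $\|\Phi-\Phi_i\|_F\le|a_i|/\sqrt{s_i}$. Hence

$$
\big|\mathbb E\|\Phi\|_F^2-\mathbb E\|\Phi_i\|_F^2\big|\le2\sqrt\rho\,\big(\mathbb E|a_i|^2\big)^{1/2}\big(\mathbb Es_i^{-1}\big)^{1/2}\le C\delta.
$$

Every mode therefore has the same prefactor, up to a small error:

$$
\mathbb E|Te_i|^2=\bar c_i^{\,2}\big(\beta+O(\rho\delta)\big). \tag{13}
$$

Take expectations in (S2) and insert (12) and (13):

$$
\beta-1+m_2\big(\beta+O(\rho\delta)\big)=m\big(1+O(\delta)\big).
$$

Since $m\le\rho$, dividing by $1+m_2$ gives

$$
\beta=\frac{1+m}{1+m_2}+O(\rho\delta)=\frac1{1-\gamma}+O(\rho\delta).
$$

Substitute this into (13) and (7), and compare with (5). As $1/(1-\gamma)\ge1$, the relative error is $O(\rho\delta)$. This proves Theorem 1(a). ∎

### A.5 Averages over $A$ and fluctuations over datasets

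*Proof of Theorem 1(b).* For every $P$, both $\mathbb E_{\mathcal D}E_g$ and $E_*$ lie in $[0,\rho E_0]$. This follows from (7), $\mathbb E|Te_i|^2\le\mathbb E|a_i|^2\le\rho$, and (5). Fix $R\ge1$. For $P\ge\max(32,R^4)$, part (a) gives

$$
\mathbb E_A\big|\mathbb E_{\mathcal D}E_g-E_*\big|\le E_0\Big(CR^4/\sqrt P+\mathbb E_A[\rho\,\mathbf 1_{\rho>R}]\Big).
$$

Let $P\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 1(c).* The Gaussian Poincaré inequality states that $\operatorname{Var}\Psi(Z)\le\mathbb E\|\nabla\Psi(Z)\|_F^2$ for continuously differentiable $\Psi$ (Boucheron et al., 2013, Theorem 3.20). We apply it to $|r|^2$, where $r=Tt$.

We have $\kappa=\|K\|$. By (10), $\Phi\Phi^\top\preceq TK=K-KZ^\top WZK\preceq K$. Thus $\|TK\|\le\kappa$ and $\|\Phi\|\le\sqrt\kappa$. Consequently

$$
|r|\le L:=|t|+\sqrt\kappa\,|Zt|,\qquad |Zr|=|WZt|\le|Zt|.
$$

Since $T=(I+KZ^\top Z)^{-1}$,

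$$
dr=-TK\,dZ^\top Zr-\Phi\,dZ\,r,\qquad\text{so}\qquad |dr|\le2\sqrt\kappa\,L\,\|dZ\|_F.
$$

The gradient of $|r|^2$ therefore has norm at most $4\sqrt\kappa L^2$. Finally $Zt\sim\mathcal N(0,E_0I_P)$, so $\mathbb EL^4\le C(1+\kappa^2P^2)E_0^2$. ∎

## Appendix B. Averaging over a Gaussian Feature Map

For $x>0$, define two functions depending on $A$:

$$
g(x)=x\,t^\top(I+xMFF^\top)^{-1}t,\qquad h(x)=\operatorname{tr}\Sigma(I+x\Sigma)^{-1}.
$$

Diagonalization shows that $g$ is concave and $h$ is convex. Equations (1) and (5) read

$$
\hat q\big(\lambda+h(\hat q)\big)=\alpha,\qquad E_*=\frac{g'(\hat q)}{1+\alpha h'(\hat q)/(\lambda+h(\hat q))^2}. \tag{14}
$$

By convexity, it will suffice to find the pointwise limits of $g$ and $h$. We do this by removing one column of $A$.

### B.1 Removing a mode in the presence of a matrix ridge

In this appendix we reuse the symbols $W,W_i,\tau,s_i,c_i,\bar c_i,m$ for a new set of vectors and weights.

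**Lemma 3.** *Let $z_i\sim\mathcal N(0,I_n)$ be independent, let $k_i\ge0$ and $\Lambda\succeq I$ be deterministic, and let $W=(\Lambda+\sum_ik_iz_iz_i^\top)^{-1}$. Suppose that $s>0$ satisfies*

$$
s=\operatorname{Tr}Q,\qquad Q=(\Lambda+mI)^{-1},\qquad m=\sum_i\frac{k_i}{1+k_is}.
$$

*Then $\|\tau-s\|_2$ and every $\|s_i-s\|_2$ are at most $C(1+\sum_ik_i)^2\sqrt n$.*

*Proof.* Put $u=\operatorname{Tr}QW$ and $u_i=z_i^\top QW_iz_i$. Equation (8) still holds, and $\|Q\|,\|W_i\|\le1$. The argument for (11) therefore bounds both $\|s_i-\tau\|_2$ and $\|u_i-u\|_2$ by $C\sqrt n$.

Taking the trace of $W-Q=W(mI-\sum_ik_iz_iz_i^\top)Q$ gives

$$
\tau-s=\sum_ik_i(\bar c_iu-c_iu_i).
$$

We have $0\le u\le\tau/(1+m)$. Comparing both $\bar c_i$ and $c_i$ with $1/(1+k_i\tau)$ gives

$$
|\bar c_i-c_i|\le\frac{\bar c_i|\tau-s|+|s_i-\tau|}{\tau}.
$$

Hence

$$
|\tau-s|\le\frac m{1+m}|\tau-s|+\sum_ik_i\big(|s_i-\tau|+|u_i-u|\big).
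$$

Move the first term to the left, use $m\le\sum_ik_i$, and take $L^2$ norms. This bounds $\tau-s$, and hence $s_i-s$. ∎

### B.2 Pointwise limits

Fix $x>0$ and consider the last two equations of (3) with $\hat q=x$. The third defines $\hat v$ as a function of $v$, and the fourth becomes $v=\varphi(v)$. Since $0\le-v\,\partial_v\hat v\le\hat v$,

$$
0\le v\varphi'(v)\le\frac{\sigma^2\hat v}{1+\sigma^2\hat v}\,\varphi(v)<\varphi(v).
$$

Also $0<\varphi(0)\le\varphi\le\sigma^2$. So $\varphi(v)/v$ decreases from $\infty$ to $0$ with negative derivative. There is a unique positive root $v(x)$, which is smooth in $x$ by the implicit function theorem. The same reasoning applies to the equations at finite $M$. Their roots $v_M(x)$ tend to $v(x)$, by pointwise convergence and monotonicity of $\varphi(v)/v$.

Let $n=N_{\mathcal H}$. By rotational invariance of $A$, assume $\Sigma_M=\operatorname{diag}(\ell_i)$, and write the columns of $A$ as $\sigma z_i/\sqrt n$. Then $(I+x\Sigma)^{-1}$ is the matrix $W$ of Lemma 3, whose hypothesis holds with

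$$
\Lambda=I+x\Sigma_\epsilon,\qquad k_i=\frac{x\sigma^2\ell_i}n=O(1/M),\qquad s=\frac{n\,v_M(x)}{\sigma^2}.
$$

Since $h(x)=(n-\tau)/(Mx)$, the lemma gives

$$
h(x)\to\bar h(x):=\frac\eta x\Big(1-\frac{v(x)}{\sigma^2}\Big)\quad\text{in }L^2. \tag{15}
$$

This limit equals the right side of the second equation of (3). Indeed, by the last two equations, $x$ times that right side is

$$
\eta v\hat v+\eta-(1+\sigma^2\hat v)\frac{\eta v}{\sigma^2}=\eta-\frac{\eta v}{\sigma^2}.
$$

For $g$, put $\theta_i=\sqrt{\ell_i/M}\,w_i^*$, so that $\sum_i\theta_i^2=E_0$. Using $(I+xMFF^\top)^{-1}=I-xMFWF^\top$ and (8),

$$
\frac{g(x)}x=\sum_i\theta_i^2c_i-2\sum_{i<j}\theta_i\theta_j\sqrt{k_ik_j}\,z_i^\top Wz_j.
$$

Sign symmetry makes the terms of the second sum orthogonal in $L^2$. By (8), $\mathbb E(z_i^\top Wz_j)^2\le\mathbb E|W_iz_j|^2\le n$. That sum therefore has second moment $O(1/M)$.

In the first sum, Lemma 3 gives $\|c_i-\bar c_i\|_2\le k_i\|s_i-s\|_2=O(M^{-1/2})$ uniformly in $i$, where $\bar c_i=1/(1+xv_M\ell_i)$. Thus

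$$
g(x)\to\bar g(x):=\lim_{M\to\infty}\frac1M\,w^{*\top}x\Sigma_M\big(I+xv(x)\Sigma_M\big)^{-1}w^*\quad\text{in }L^2. \tag{16}
$$

Both $\bar g$ and $\bar h$ are smooth on $(0,\infty)$.

### B.3 Proof of Theorem 2

We use a standard fact. If differentiable convex functions on an open interval converge on a dense set to a differentiable function, then they and their derivatives converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). Every subsequence has a further subsequence along which (15) and (16) hold almost surely at all rational $x>0$. Hence $g,g',h,h'$ converge locally uniformly in probability to $\bar g,\bar g',\bar h,\bar h'$.

Each $xh(x)$ is nondecreasing, and $0\le h\le\operatorname{tr}\Sigma$. Moreover,

$$
\operatorname{tr}\Sigma=\operatorname{tr}\Sigma_\epsilon+\frac{\sigma^2}{Mn}\sum_i\ell_i|z_i|^2
$$

is bounded in $L^2$. So $x(\lambda+\bar h(x))$ increases strictly from $0$ to $\infty$, and equals $\alpha$ at a unique point $x_0$. By monotonicity, the root $\hat q$ in (14) tends to $x_0$ in probability.

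The denominator in (14) is $1-\gamma$, which is at least $\lambda/(\lambda+h(\hat q))$ by (5). Its limit is therefore positive, and

$$
E_*\to\frac{\bar g'(x_0)}{1+\alpha\bar h'(x_0)/(\lambda+\bar h(x_0))^2}\quad\text{in probability}. \tag{17}
$$

By B.2, system (3) reduces to the single equation

$$
\hat q-\frac{\alpha}{\lambda+\bar h(\hat q)}=J.
$$

At $J=0$ its unique positive solution is $x_0$. The derivative of its left side at $x_0$ is the denominator of (17). By the inverse function theorem, the solution continues smoothly in $J$, and the limit in (17) equals $\partial_J\bar g(\hat q(J))|_{J=0}=E_\infty$.

Now $\rho=1+\operatorname{tr}\Sigma/\lambda$ is bounded in $L^2$, and $E_*\le\rho E_0$. So $E_*\to E_\infty$ in $L^1$. The estimate proving Theorem 1(b) then gives $\mathbb E_{\mathcal D}E_g\to E_\infty$ in $L^1$ over $A$. This proves convergence of the mean, and self-averaging over $A$.

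It remains to remove the average over datasets. For a standard Gaussian $a\times b$ matrix, with probability at least $1-2e^{-\zeta^2/2}$, all $\min(a,b)$ singular values lie in

$$
\big[\,|\sqrt a-\sqrt b|-\zeta,\ \ \sqrt a+\sqrt b+\zeta\,\big] \tag{18}
$$

(Davidson & Szarek, 2001, Theorem II.13). Thus $\|\Sigma\|$ is bounded with probability tending to one. On that event, Theorem 1(c) gives $\operatorname{Var}_{\mathcal D}E_g=O(1/M)$. Chebyshev's inequality finishes the proof. ∎

## Appendix C. The Interpolation Limit

Away from the interpolation threshold, the limits $\lambda\to0$ and $M\to\infty$ can be exchanged. Suppose that $\alpha$ and $\eta$ have distinct positive finite limits, that $E_0$ is bounded, and that the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$.

The design matrix $ZF$ has independent rows with law $\mathcal N(0,\Sigma/M)$. By (18), with probability tending to one, its nonzero singular values exceed a constant $c>0$. Let $w_\lambda$ be the ridge solution and $w_0$ the minimum-norm least squares solution. The singular value decomposition gives

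$$
|w_\lambda-w_0|\le\lambda c^{-2}|w_0|\le\lambda c^{-3}|Zt|.
$$

We have $\|F\|=O(M^{-1/2})$, and $|Zt|=O(M^{1/2})$ with probability tending to one. Therefore

$$
\Big|\sqrt{E_g(w_\lambda)}-\sqrt{E_g(w_0)}\Big|\le\|F\|\,|w_\lambda-w_0|=O(\lambda)
$$

with probability tending to one, with a constant independent of $M$ and $\lambda$. Hence sending $\lambda\to0$ in the high-dimensional limit of (2) gives the error of the minimum-norm solution.
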